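# Domain Adaptation–Is One Box Enough?

Claude

*Autonomous unpublished manuscript*

## Abstract

In Domain Adaptation, a classifier is trained on one distribution and evaluated on another. Ben-David, Shalev-Shwartz and Urner showed that the Nearest Neighbor rule can make up for this mismatch with a larger sample, assuming covariate shift, probabilistic Lipschitzness and a bound on the weight ratio of axis-aligned boxes. We give a simpler proof of their theorem. Instead of covering the domain by a grid, we apply the weight ratio assumption to a single box, the largest sample-free cube around a uniformly random point. The geometric part of the proof becomes a chain of three inequalities with no parameter to choose. The resulting bound is also stronger. For $m$ examples in dimension $d$ and weight ratio $C$, the term $4\lambda\sqrt d\,C^{-1}m^{-1/(d+1)}$ is replaced by $2\lambda\sqrt d\,(C(m+1))^{-1/d}$.

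## Introduction

Labeled data is often plentiful for some *source* distribution and unavailable for the *target* distribution on which a classifier will be used. The simplest approach to this *Domain Adaptation* (DA) problem is to run a standard learner on the source data. It is then natural to ask how many source examples give the guarantee that a target sample would have given.

The main theorem of (Ben-David, Shalev-Shwartz, and Urner 2012), Theorem 7 there, answers this question for the Nearest Neighbor classifier $h_{\mathrm{NN}}$ on $[0,1]^d$. Suppose that the two tasks share a labeling rule that is $\phi$-Lipschitz with respect to the target, and that the source weight of every axis-aligned box is at least $C$ times its target weight. The theorem states that, for all $\lambda>0$,

$$
\mathbb E_{S\sim P_S^m}[\mathrm{Err}_{P_T}(h_{\mathrm{NN}})]\le 2\,\mathrm{opt}(P_T)+\phi(\lambda)+4\lambda\frac{\sqrt d}{C}\,m^{-\frac1{d+1}}. \tag{1}
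$$

Most of the work lies in bounding the distance from a target point to the source sample. The original proof covers the domain by a grid and proves a lemma, through an exponential estimate, on the weight of the cells that the sample misses. It then treats occupied and empty cells separately, and tunes the width of the grid to balance the two cases.

In this note we prove (1) without any of these steps. We draw a uniformly random point $z$ and consider the event that the test point is strictly closer to $z$ than all the sample points are. A test point that is far from the sample achieves this for a large volume of points $z$. A fresh source point achieves it with probability at most $1/(m+1)$, by symmetry. In the maximum norm, the points that achieve it form a box, so the assumption compares the two probabilities directly. The only tools we use are the triangle inequality, conditioning and Jensen's inequality.

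**Related work** The model and the bound (1) are due to (Ben-David, Shalev-Shwartz, and Urner 2012), with a journal version in (Ben-David and Urner 2014). The grid proof for a single distribution appears in (Shalev-Shwartz and Ben-David 2014, Chapter 19). The reduction from classification error to nearest neighbor distance goes back to (Cover and Hart 1967). We keep it from the original proof, replacing only its algebra by a union bound.

Later analyses of covariate shift allow more general relations between source and target. (Kpotufe and Martinet 2021) bound the average nearest neighbor distance using covers at all scales, in the manner of (Györfi et al. 2002, Lemma 6.4). (Fujikawa et al. 2024), building on (Pathak, Ma, and Wainwright 2022), bound its tail by the target average of the inverse source weight of a ball. Deriving (1) along these lines still takes a covering estimate, followed by a choice of scale or an integration over scales.

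The closest argument to ours is the classical packing bound for a single distribution (Evans, Jones, and Schmidt 2002; Liitiäinen, Lendasse, and Corona 2008; Biau and Devroye 2015, Chapter 2). Around each of $m+1$ i.i.d. points, one places a ball whose radius is half the distance to that point's nearest neighbor. These balls are disjoint and have equal expected volumes. The halved radius, the use of symmetry and the rate $m^{-1/d}$ all come from this argument, and when source and target coincide our Lemma 4 is a rephrasing of it. Measuring a Voronoi cell with an auxiliary random point is also a known device (Devroye et al. 2017), and (Sharpnack 2019) uses it for asymptotic results under covariate shift.

Under covariate shift, the test point is no longer exchangeable with the sample. One could restore the packing argument by first extending the weight ratio bound from boxes to all Borel sets and then changing measure. Our contribution is the observation that fixing the auxiliary point makes this extension unnecessary, because the event in question is already a box. For the same reason our proof works when only heavy boxes are constrained, where the extension is false (Remark 1).

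**Notation and basic definitions** The domain is $\mathcal X=[0,1]^d$. The source and target distributions $P_S$ and $P_T$ are Borel distributions over $\mathcal X\times\{0,1\}$, with marginals $D_S$ and $D_T$ over $\mathcal X$. Their *labeling rules* $l_S,l_T:\mathcal X\to[0,1]$ give the conditional probability of the label 1. A classifier $h$ has target error $\mathrm{Err}_{P_T}(h)=\Pr_{(x,y)\sim P_T}[h(x)\ne y]$. The least possible target error is the Bayes error

$$
\mathrm{opt}(P_T)=\mathbb E_{x\sim D_T}\big[\min\{l_T(x),1-l_T(x)\}\big].
$$

## Properties of the learning task

We use the same three assumptions as (Ben-David, Shalev-Shwartz, and Urner 2012).

### Covariate shift

**Definition 1** (Covariate shift). The pair $(P_S,P_T)$ satisfies *covariate shift* if $l_S=l_T$. We then write $l$ for this function.

### Probabilistic Lipschitzness

**Definition 2** (Probabilistic Lipschitzness). For a function $\phi$ with values in $[0,1]$, the rule $l$ is *$\phi$-Lipschitz* with respect to a distribution $D$ if, for every $\lambda>0$,

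$$
\Pr_{x\sim D}\big[\exists u\in\mathcal X:\ |l(x)-l(u)|>\lambda\|x-u\|_2\big]\le\phi(\lambda).
$$

### Weight ratio of boxes

A *box* is a product of $d$ subintervals of $[0,1]$, and $\mathcal B$ is the collection of all boxes.

**Definition 3** (Weight ratio). The *weight ratio* $C_{\mathcal B}(D_S,D_T)$ is the infimum of $D_S(b)/D_T(b)$ over all $b\in\mathcal B$ with $D_T(b)>0$. For $\eta>0$, the *$\eta$-weight ratio* $C_{\mathcal B,\eta}(D_S,D_T)$ is the infimum over those with $D_T(b)\ge\eta$.

Thus $C_{\mathcal B}(D_S,D_T)\ge C>0$ means that $D_T(b)\le D_S(b)/C$ for every box $b$. Taking $b=\mathcal X$ shows that $C\le1$. Assuming the inequality only for closed boxes makes no difference, since every box is an increasing union of closed ones.

## DA-learning with the Nearest Neighbor rule

Let $S=((x_1,y_1),\dots,(x_m,y_m))$ be a sample with $m\ge1$. For $u\in\mathcal X$, let $N_S(u)$ be the sample point closest to $u$ in Euclidean distance, and let $h_{\mathrm{NN}}(u)$ be its label. Ties are broken without looking at the labels, for example by least index. In the analysis we also use the distance to the sample in the maximum norm,

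$$
\rho(u)=\min_{1\le i\le m}\|u-x_i\|_\infty .
$$

Since $\|\cdot\|_2\le\sqrt d\,\|\cdot\|_\infty$, we have $\|u-N_S(u)\|_2\le\sqrt d\,\rho(u)$. We first bound $\rho$ at a target point.

**Lemma 4.** *Suppose that $C_{\mathcal B}(D_S,D_T)\ge C>0$, and let $x\sim D_T$ and $x_1,\dots,x_m\sim D_S$ be independent. Then*

$$
\mathbb E[\rho(x)^d]\le\frac{2^d}{C(m+1)}.
$$

*Proof.* Draw two more independent points, $z$ uniformly from $\mathcal X$ and $x_0$ from $D_S$. Let

$$
b=\{u\in\mathcal X:\ \|u-z\|_\infty<\rho(z)\}
$$

be the set of points that are strictly closer to $z$ than all of $x_1,\dots,x_m$ are. We show that

$$
\mathbb E\big[(\rho(x)/2)^d\big]\ \le\ \Pr[x\in b]\ \le\ \frac1C\Pr[x_0\in b]\ \le\ \frac1{C(m+1)}. \tag{2}
$$

For the first inequality, fix the sample and $x$. If $\|x-z\|_\infty<\rho(x)/2$, then $\rho(z)>\rho(x)/2$ by the triangle inequality, and so $x\in b$. The points $z\in\mathcal X$ that satisfy this condition form a box with all sides of length at least $\rho(x)/2$, because $\rho(x)\le1$. Their volume is therefore at least $(\rho(x)/2)^d$.

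For the second inequality, fix the sample and $z$. Then $b$ is a fixed box, possibly empty, so $D_T(b)\le D_S(b)/C$.

For the third inequality, fix $z$. At most one of the i.i.d. points $x_0,\dots,x_m$ is strictly closer to $z$ than all the others. By symmetry, $x_0$ is that point with probability at most $1/(m+1)$. □

It remains to compare the label of the test point with the label of its neighbor.

**Theorem 5.** *Let $(P_S,P_T)$ satisfy covariate shift, with $C_{\mathcal B}(D_S,D_T)\ge C>0$ and with a labeling rule $l$ that is $\phi$-Lipschitz with respect to $D_T$. Then, for all $m\ge1$ and $\lambda>0$,*

$$
\mathbb E_{S\sim P_S^m}[\mathrm{Err}_{P_T}(h_{\mathrm{NN}})]\le 2\,\mathrm{opt}(P_T)+\phi(\lambda)+\frac{2\lambda\sqrt d}{(C(m+1))^{1/d}}.
$$

*In particular, (1) holds.*

*Proof.* Let $(x,y)\sim P_T$ be independent of $S$, and put $p=l(x)$ and $q=l(N_S(x))$. Given $x,x_1,\dots,x_m$, the labels $y$ and $h_{\mathrm{NN}}(x)$ equal 1 with probabilities $p$ and $q$ respectively. If they differ, then one of them is 1 and one of them is 0. By the union bound, they differ with probability at most

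$$
\min\{p+q,\ (1-p)+(1-q)\}\le 2\min\{p,1-p\}+|p-q|.
$$

Outside a set of points $x$ of target weight at most $\phi(\lambda)$, we have $|p-q|\le\lambda\|x-N_S(x)\|_2\le\lambda\sqrt d\,\rho(x)$. On that set we have $|p-q|\le1$. Taking expectations gives

$$
\mathbb E_{S\sim P_S^m}[\mathrm{Err}_{P_T}(h_{\mathrm{NN}})]\le 2\,\mathrm{opt}(P_T)+\phi(\lambda)+\lambda\sqrt d\;\mathbb E[\rho(x)].
$$

By Jensen's inequality and Lemma 4, $\mathbb E[\rho(x)]\le(\mathbb E[\rho(x)^d])^{1/d}\le2(C(m+1))^{-1/d}$, which proves the bound. Finally, (1) follows from $C^{-1/d}\le C^{-1}$ and $(m+1)^{-1/d}\le m^{-1/(d+1)}$. □

Training on the target itself is the case $C=1$. So the guarantee that Theorem 5 gives for $m$ target examples also holds for $\lceil(m+1)/C\rceil$ source examples. The same comparison in (1) multiplies the sample size by $C^{-(d+1)}$. Markov's inequality turns Theorem 5 into a sample size bound, which sharpens Corollary 8 of (Ben-David, Shalev-Shwartz, and Urner 2012).

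**Corollary 6.** *In the setting of Theorem 5, suppose that $\mathrm{opt}(P_T)=0$ and $\phi(\lambda)=0$. If $\epsilon,\delta>0$ and*

$$
m\ge\frac1C\left(\frac{2\lambda\sqrt d}{\epsilon\delta}\right)^{d},
$$

*then $\mathrm{Err}_{P_T}(h_{\mathrm{NN}})\le\epsilon$ with probability at least $1-\delta$ over $S\sim P_S^m$.*

**Remark 1:** Suppose we know only that $C_{\mathcal B,\eta}(D_S,D_T)\ge C$. Then $D_T(b)\le D_S(b)/C+\eta$ for every box, so the middle step of (2) loses an additive $\eta$. The rest of the argument is unchanged, and the bound of Theorem 5 holds with last term

$$
2\lambda\sqrt d\left(\frac1{C(m+1)}+\eta\right)^{1/d}.
$$

Under this assumption the marginals may be mutually singular. For example, $D_T$ may be uniform on $[0,1]$ and $D_S$ uniform on a sufficiently fine finite grid.

**Remark 2:** For $Cm\ge1$, the coefficient of $\lambda$ in Theorem 5 is optimal up to a factor of $24\sqrt d$, whatever the learner. To see this, we add one point to the no-free-lunch example in Remark 2 of (Ben-David, Shalev-Shwartz, and Urner 2012). Related lower bounds appear in (Ben-David and Urner 2012).

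Let $\lambda=\lceil(2Cm)^{1/d}\rceil\le3(Cm)^{1/d}$, and let $D_T$ be uniform on $G=\{1/\lambda,2/\lambda,\dots,1\}^d$. Let $D_S$ draw from $D_T$ with probability $C$ and return the origin otherwise. Label the origin 0, and label $G$ by independent fair coins. These labels extend to a $\lambda$-Lipschitz rule, namely the maximum of $0$ and the functions $u\mapsto1-\lambda\|u-g\|_2$ for the points $g$ labeled 1. Hence the assumptions hold with $\mathrm{opt}(P_T)=\phi(\lambda)=0$.

The test point occurs in the sample with probability at most $Cm/\lambda^d\le1/2$. When it does not occur, its label is a fair coin independent of the sample. So for every learner, some labeling forces expected error at least $1/4\ge\lambda(Cm)^{-1/d}/12$.

## Conclusion and Open Questions

The Nearest Neighbor guarantee under covariate shift follows from applying the weight ratio assumption to one random box. The assumption replaces the target point by a source point at a cost of $1/C$, and symmetry then bounds the probability for the source point. This proves the theorem of Ben-David, Shalev-Shwartz and Urner under its original assumptions, with better dependence on both the sample size and the weight ratio.

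The proof relies on the fact that the error of the Nearest Neighbor rule is controlled by the distance to the sample. It does not address their question of which other learners can trade quality for quantity.
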